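\documentclass{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}

\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\prior{\mathcal{P}}
\def\ind{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{From the Arithmetic to the Harmonic Mean:\\ The Optimal Bayes Risk of Slate Evaluation with Exchangeable Slots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vlassis, Amat Gil and Chandrashekar (2021) reduced the Bayes risk of the pseudoinverse (PI) estimator for slate bandits by an amount proportional to $M-H$, the gap between the arithmetic and harmonic means of the slot-level divergences. Their gain is at most a fraction $\bar P$ of the leading risk term, where $\bar P$ is the prior mean reward. We determine how much unequal slot sizes are worth to an arbitrary estimator when the prior treats the effects of the $K$ slots as exchangeable. With $n$ samples, unbiased estimators cannot guarantee a risk below $\bar P(1-\bar P)KM/n$. The same holds asymptotically for the whole family that those authors consider. We show that over a wide range of sample sizes the optimum is $(1+o(1))\,\bar P(1-\bar P)KH/n$, which is smaller by the unbounded factor $M/H$. For all sample sizes and all slot sizes, we prove lower and upper bounds that match up to constants and are given by an explicit shifted harmonic mean. In one example, the number of samples needed falls from order $K^2$ to order $K\log K$, and no estimator does better.
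\end{abstract}

\section{Introduction}

A web page or a promotional message is often assembled from several components, and the components seldom offer equally many choices. There may be two candidate layouts and a thousand candidate images. Such a composite action is called a slate, and its components are called slots. Off-policy evaluation (OPE) estimates the value of a new slate policy from data logged under an old one. The large slots dominate the cost of doing so, because the logs rarely contain the action that the new policy would take there.

For additive rewards, the standard method is the pseudoinverse (PI) estimator of \citet{swaminathan2017}. Its variance scales as $KM/n$, where $M$ is the arithmetic mean of $K$ slot-level divergences. \citet{vlassis2021a} proposed to compare slate estimators by Bayes risk. They constructed a control variate estimator, PI++, that improves on PI by $\bar P^2K(M-H)/n$, where $H$ is the harmonic mean of the divergences. They concluded that diversity in slot sizes is where the gains lie, and suggested optimizing over the biased members of their family as a next step. \citet{vlassis2021b} then found the asymptotically optimal slot-level control variate coefficients, together with an unbiased cross-fitted implementation. Other work reduces variance through shrinkage \citep{su2020}, learned slate abstractions \citep{kiyohara2024}, or position-level baselines \citep{jeunen2026}. Minimax lower bounds are known for unstructured actions \citep{wang2017,ma2021}. We know of no work that determines how far the Bayes risk can fall when slot sizes differ.

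We answer this question for priors under which the effect of a slot is unrelated to its size, in the sense that the slot effects are exchangeable. The estimator is told only the prior mean. We first show that neither unbiased estimators nor the suggested biased ones can get past the arithmetic mean (Lemma~\ref{lem:barrier}). We then construct an estimator whose risk has $H$ in place of $M$, and prove that its leading constant is optimal (Theorem~\ref{thm:sharp}). Finally, we determine the optimal risk up to constants for every list of slot sizes and every $n$ (Theorem~\ref{thm:general}). Some assumption beyond the prior mean is necessary: without one, the arithmetic mean is optimal (Section~\ref{sec:priorspec}).

The underlying statistical task is to estimate the sum of an exchangeable vector in an $\ell_1$ ball from dependent observations of unequal precision. The closest results outside OPE concern sparse linear functionals \citep{collier2017,xie2025} and heteroscedastic sparse detection \citep{chhor2022}. In those problems the adversary may place the signal on the noisiest coordinates, so precise coordinates say nothing about imprecise ones. Our base weights are the inverse-variance weights of random-effects prediction \citep{fay1979}, and the use of thresholds on an $\ell_1$ ball follows \citet{donoho1994}. The main new step is a way of combining the two in which the biases of the different slots cancel exactly.

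\section{Notation and setup}

We follow the notation of \citet{vlassis2021a}. A slate $A=(A^1,\dots,A^K)$ has $K\ge2$ slots, and slot $k$ has $d_k$ actions. The data are $n$ i.i.d.\ copies $(x_i,a_i,r_i)$ of $(X,A,R)$. Here $X$ is a context, $A$ is drawn from a logging policy $\mu(A|X)=\prod_k\mu_k(A^k|X)$ with full support, and $R$ is Bernoulli with an additive rate
\[
p(a,x)=\sum_k\phi_k(a^k,x)\in[0,1].
\]
By moving functions of $x$ between the summands, we may take every $\phi_k\ge0$. We want to estimate the value $v_\pi=\E_\pi[R]$ of a target policy $\pi$ with slot marginals $\pi_k$. Moments without a subscript are taken under $\mu$ for a fixed $p$, and $v_\mu=\E[R]$.

The slot-level weights and divergences are
\[
Y_k=\frac{\pi_k(A^k|X)}{\mu_k(A^k|X)},\qquad \alpha_k=\Var(Y_k),\qquad \sigma_k^2=\frac{\alpha_k}{n}.
\]
Given $X$, the $Y_k$ are independent with mean one. We order the slots so that $0<\alpha_1\le\dots\le\alpha_K$, and write $M$ and $H$ for the arithmetic and harmonic means of the $\alpha_k$. The policies and the $\alpha_k$ are known. We assume throughout that, for a known constant $\kappa$,
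\begin{equation}\label{overlap}
Y_k\le\kappa\,\alpha_k\qquad\text{for all $k$, all actions and all contexts.}
\end{equation}
For uniform logging and a deterministic target, $\alpha_k=d_k-1$, and \eqref{overlap} holds with $\kappa=2$ whatever the slot sizes. In general, \eqref{overlap} implies $\kappa\alpha_k\ge1$, $|Y_k-1|\le\kappa\alpha_k$, $\Var(Y_k|X)\le\kappa\alpha_k$ and $\kappa\ge1$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $\kappa$.

The \emph{uplift} of slot $k$ is $\theta_k=\E_\pi[\phi_k]-\E[\phi_k]$, the change in value obtained by switching that slot alone to the target policy. Conditional independence gives, for $k\ne l$,
\begin{equation}\label{moments}
\E[R(Y_k-1)]=\theta_k,\qquad \E[R(Y_k-1)(Y_l-1)]=0,\qquad v_\pi=v_\mu+\sum_k\theta_k.
\end{equation}
In each context, the ranges of the $\phi_k$ have total length at most one. Together with $\phi_k\ge0$, this yields
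\begin{equation}\label{l1}
\|\theta\|_1\le\min\{1,\ v_\mu+v_\pi\}.
\end{equation}
Our lower bounds use the models
\begin{equation}\label{submodel}
p_{\gamma,\theta}=\gamma+\sum_k\theta_k\,\frac{Y_k-1}{\alpha_k},\qquad \kappa\|\theta\|_1\le\min\{\gamma,1-\gamma\}.
\end{equation}
These are additive, take values in $[0,1]$, and have $v_\mu=\gamma$ and uplift vector $\theta$.

\section{Bayes risk}

The Bayes risk of an estimator $t$ under a prior $\prior$ on additive models is $\rho(t)=\E_\prior\E[(t-v_\pi)^2]$. Fix $\bar P\in(0,1)$ and put $V=\bar P(1-\bar P)$. Let $\Gamma$ be the set of priors such that
\begin{enumerate}
\item[(i)] $\E_\prior[p(a,x)]=\bar P$ for all $a$ and $x$;
\item[(ii)] $(\theta_1,\dots,\theta_K)$ is exchangeable.
\end{enumerate}
Condition (i) is the assumption of \citet{vlassis2021a}. Condition (ii) requires neither independence nor similar realized uplifts. All slots may improve together, or one random slot may carry the whole effect. The guaranteed risk of $t$ and its optimum are
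\[
\bar\rho(t)=\sup_{\prior\in\Gamma}\rho(t),\qquad \rho^*=\inf_t\bar\rho(t),
\]
where the infimum is over all estimators, possibly randomized. This is the $\Gamma$-minimax criterion \citep{berger1985}.

For $w\in\mathbb{R}^K$, let $G_w=1+\sum_kw_k(Y_k-1)$, so that $\E[G_w^2]=1+\sum_kw_k^2\alpha_k$. We write $G$ when all $w_k=1$. PI is the sample mean of $RG$. Under every prior satisfying (i),
\begin{equation}\label{known}
n\rho(\mathrm{PI})=\bar P(1+KM)-\E_\prior[v_\pi^2],\qquad
n\rho(\text{PI++})=n\rho(\mathrm{PI})-\bar P^2K(M-H).
\end{equation}
The second identity is the theorem of \citet{vlassis2021a}. The sample mean of $\bar P+(R-\bar P)G$, which we call \emph{centered PI}, belongs to the class of \citet{vlassis2021b}. Under (i), its risk is at most $V(1+KM)/n$.

All three estimators belong to the general family of \citet{vlassis2021a},
\begin{equation}\label{family}
t=\frac1n\sum_{i=1}^n\big(r_i\,g(a_i,x_i)-f(a_i,x_i)\big),
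\end{equation}
where $g$ and $f$ are fixed functions. The following lemma shows that centered PI essentially exhausts this family, and also the class of all unbiased estimators.

\begin{lemma}\label{lem:barrier}
(a) If $t$ is any estimator that is unbiased for every additive model, then $\bar\rho(t)\ge V(1+KM)/n$.

(b) If $t$ has the form \eqref{family}, with arbitrary $g$ and $f$, then
\[
\bar\rho(t)\ge\frac{VKM}{\big(\sqrt n+\kappa\sqrt{K\alpha_K/V}\,\big)^2}.
\]
\end{lemma}

\begin{proof}
The point mass at $p\equiv\bar P$ belongs to $\Gamma$.

(a) For small $y$, the model $\bar P+yG$ has value $\bar P+y(1+KM)$. The $\chi^2$-divergence of its $n$-sample law from that of $p\equiv\bar P$ is $(1+y^2(1+KM)/V)^n-1$. By Cauchy--Schwarz, the variance of $t$ at $p\equiv\bar P$ is at least $y^2(1+KM)^2$ divided by this divergence. Let $y\to0$.

(b) Assume that $\bar\rho(t)<\infty$. At $p\equiv\bar P$, conditioning on $(A,X)$ gives $n\Var(t)\ge V\E[g^2]$. Put $g_k=\E[g\,(Y_k-1)]/\alpha_k$. Bessel's inequality then gives $\sum_kg_k^2\alpha_k\le n\bar\rho(t)/V$.

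The bias of $t$ at $p_{\bar P,\theta}$ is a constant plus $\sum_k(g_k-1)\theta_k$. Let $\theta$ have a single nonzero entry $\pm V/\kappa$, with uniformly random sign and position. This prior is in $\Gamma$, so $\sum_k(g_k-1)^2\le K\kappa^2\bar\rho(t)/V^2$. The claim follows on inserting both bounds into
\[
\sqrt{KM}\le\Big(\sum_kg_k^2\alpha_k\Big)^{1/2}+\Big(\alpha_K\sum_k(1-g_k)^2\Big)^{1/2}.\qedhere
\]
\end{proof}

\section{A family of estimators with adaptive weights}\label{sec:family}

Exchangeability suggests using the small slots as proxies for the large ones. The weights $w_k=H/\alpha_k$ sum to $K$, as those of PI do, and they reduce $\E[G_w^2]$ from $1+KM$ to $1+KH$. The proof of Lemma~\ref{lem:barrier}(b) shows what goes wrong: one large uplift, multiplied by the wrong weight, creates a large error.

We therefore test each slot for a large uplift and revise its weight if we find one. Small slots detect more than large slots do, so naive revisions would introduce a systematic bias. To prevent this, a small slot discards data until its test has exactly the law that it would have in a larger slot. The coupling of resolutions is in the spirit of multilevel Monte Carlo \citep{giles2008}.

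An estimator in our family is specified by three things:
\begin{itemize}
\item a pilot sample size $1\le m<n$;
\item \emph{base weights} $c_1\ge\dots\ge c_K\ge0$ with $\sum_kc_k=K$;
\item a finite list of \emph{tests} $(j,h)$, each with an index $j\in\{1,\dots,K\}$ and a threshold $h>0$.
\end{itemize}
Let $w(0)=c$. For $j\ge1$, let $w(j)$ be obtained from $c$ by replacing its first $j$ entries with their average $\bar c_j$. Every $w(j)$ is nonincreasing and sums to $K$, and $\bar c_j\le K/j$. Define
\[
B_j=\sum_k\big(w_k(j)-1\big)^2,\qquad N_j=\bar c_j^{\,2}\sum_{k\le j}\sigma_k^2.
\]
Since $w(j+1)$ is obtained by averaging entries of $w(j)$, we have $B_0\ge B_1\ge\dots\ge B_K=0$.

Let $Y_{ik}$ be the value of $Y_k$ in observation $i$, let $U_{ik}$ be independent uniform variables on $[0,1]$, and put $b_j=1/(4\kappa\alpha_j)$. For $i\le m$ and $j\ge k$, define
\[
I_{ik}^{(j)}=\ind\big\{U_{ik}\le b_j\big(2+r_i(Y_{ik}-1)\big)\big\},\qquad
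\hat\theta_k^{(j)}=\frac1{mb_j}\sum_{i\le m}I_{ik}^{(j)}-2.
\]
By \eqref{overlap}, the cutoff for $U_{ik}$ lies in $(0,1/2]$. Hence $\E[I_{ik}^{(j)}]=b_j(2+\theta_k)$ by \eqref{moments}.

Slot $k$ runs every test $(j,h)$ with $j\ge k$, and the test \emph{fires} if $|\hat\theta_k^{(j)}|>h$. Let $J_k$ be the largest index of a test that fires in slot $k$, or $0$ if none does, and set $W_k=w_k(J_k)$. The estimator is
\begin{equation}\label{estimator}
t=\bar P+\frac1{n-m}\sum_{i>m}(r_i-\bar P)\Big(1+\sum_kW_k(Y_{ik}-1)\Big).
\end{equation}
Given $p$ and $W$, its mean is $v_\mu+\sum_kW_k\theta_k$. Therefore, with $(X,A,R)$ a fresh observation,
\begin{equation}\label{decomp}
\rho(t)\le\underbrace{\E_\prior\E\Big[\Big(\sum_k(W_k-1)\theta_k\Big)^2\Big]}_{\text{weighting error}}
+\underbrace{\frac{\E_\prior\E\big[(R-\bar P)^2G_W^2\big]}{n-m}}_{\text{sampling error}}.
\end{equation}

To analyze the weights, we introduce a \emph{reference slot} with uplift $y\in[-1,1]$. It has indicators $I_i^{(j)}=\ind\{U_i\le b_j(2+y)\}$ for all $j$, with independent uniform $U_i$, and it runs all the tests. We write $\hat\theta^{(j)}$ and $J$ for its statistics and $\Prob_y$, $\E_y$ for their law. The joint law of nested indicators is determined by their means, and $w_k(J)=c_k$ when $J<k$. Consequently,
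\begin{equation}\label{reference}
\text{given $p$, the weight $W_k$ has the law of $w_k(J)$ under $\Prob_{\theta_k}$.}
\end{equation}
The binomial variance formula and Bernstein's inequality give
\begin{equation}\label{tails}
\E_y\big[(\hat\theta^{(j)}-y)^2\big]\le\frac{12\kappa\alpha_j}{m},\qquad
\Prob_y\big(|\hat\theta^{(j)}-y|>h\big)\le2\exp\Big(-\frac{mh^2}{4\kappa\alpha_j(6+h)}\Big).
\end{equation}

The next lemma reduces the weighting error to a calculation for the reference slot. It does so even though all slots share the same rewards and the uplifts may be strongly dependent. Its first step is a tensorization argument of the kind studied by \citet{beigi2018}. Its second parallels the variance calculation for permutation statistics \citep{hoeffding1951}.

\begin{lemma}\label{lem:weighting}
For every $\prior\in\Gamma$, the weighting error is at most $2\,\E_\prior\big[\theta_1^2\,\E_{\theta_1}[B_J]\big]$.
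\end{lemma}

\begin{proof}
We first fix $p$ and show that
\begin{equation}\label{decouple}
\Var\Big(\sum_k\theta_kW_k\Big)\le2\sum_k\theta_k^2\,\Var(W_k).
\end{equation}
Write $I_{ik}=I_{ik}^{(k)}$. Given the pilot data and the matrix $I$, the ratios $U_{ik}/\big(b_k(2+r_i(Y_{ik}-1))\big)$ with $I_{ik}=1$ are independent and uniform on $[0,1]$. Moreover, $I_{ik}^{(j)}=1$ exactly when $I_{ik}=1$ and this ratio is at most $b_j/b_k$. So, given $I$, the $W_k$ are independent, and the law of $W_k$ depends only on column $k$. By the law of total variance, it suffices to prove $\Var(\sum_k\psi_k)\le2\sum_k\Var(\psi_k)$ whenever each $\psi_k$ is a function of column $k$ of $I$.

By \eqref{moments} and $R^2=R$, for $k\ne l$ we have
\[
\Cov(I_{ik},I_{il})=b_kb_l\big(4+2\theta_k+2\theta_l-(2+\theta_k)(2+\theta_l)\big)=-b_kb_l\theta_k\theta_l.
\]
Also $\E[I_{ik}]\in[b_k,3/4]$, so $\Var(I_{ik})\ge b_k/4$. Put $\eta_k=b_k\theta_k/\sqrt{\Var(I_{ik})}$, so that $\eta_k^2\le4b_k\le1$. The correlation matrix of a row of $I$ is then
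\[
\Sigma=\mathrm{Id}+\mathrm{diag}(\eta_k^2)-\eta\eta^\top\preceq2\,\mathrm{Id}.
\]
For $r\ge2$, its entrywise powers satisfy $2\,\mathrm{Id}-\Sigma^{\circ r}=(2\,\mathrm{Id}-\Sigma)\circ\Sigma^{\circ(r-1)}\succeq0$, by the Schur product theorem.

Let $\tilde I_{ik}$ be the standardized indicators, and expand $\psi_k=\sum_{S\subseteq\{1,\dots,m\}}\hat\psi_k(S)\prod_{i\in S}\tilde I_{ik}$. The rows are independent, so
\[
\Var\Big(\sum_k\psi_k\Big)=\sum_{S\ne\emptyset}\sum_{k,l}\hat\psi_k(S)\hat\psi_l(S)\,(\Sigma_{kl})^{|S|}
\le2\sum_{S\ne\emptyset}\sum_k\hat\psi_k(S)^2=2\sum_k\Var(\psi_k).
\]
This proves \eqref{decouple}.

By \eqref{reference}, the mean of $\sum_k(W_k-1)\theta_k$ given $p$ is $\sum_kD_k(\theta_k)$, where $D_k(y)=y\,\E_y[w_k(J)-1]$. Every $w(j)$ sums to $K$, so $\sum_kD_k(y)=0$ for every $y$. Using exchangeability and then this identity,
\begin{align*}
\E_\prior\Big[\Big(\sum_kD_k(\theta_k)\Big)^2\Big]
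&=\sum_k\E_\prior[D_k(\theta_1)^2]+\sum_{k\ne l}\E_\prior[D_k(\theta_1)D_l(\theta_2)]\\
&=\sum_k\E_\prior[D_k(\theta_1)^2]-\sum_k\E_\prior[D_k(\theta_1)D_k(\theta_2)]
\le2\sum_k\E_\prior[D_k(\theta_1)^2].
\end{align*}
Now add the prior expectation of \eqref{decouple}, and use $y^2\Var_y(w_k(J))+D_k(y)^2=y^2\E_y[(w_k(J)-1)^2]$.
\end{proof}

\section{The harmonic mean}

For lower bounds with sharp constants, we use the van Trees inequality \citep{gill1995} in the following form. Let $y$ have independent coordinates with density $\frac{15}{16\delta}(1-y_i^2/\delta^2)^2$ on $[-\delta,\delta]$. This density has Fisher information $10/\delta^2$. Suppose that the model is smooth in $y$, with one-sample information matrix $\mathcal I(y)$, and that $v_\pi$ is affine in $y$. Then, for every nonzero vector $h$, every estimator has Bayes risk at least
\begin{equation}\label{vantrees}
\frac{(h^\top\nabla v_\pi)^2}{n\sup_y h^\top\mathcal I(y)h+10\|h\|_2^2/\delta^2}.
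\end{equation}

\begin{lemma}\label{lem:vantrees}
For $0<\delta<V/\kappa$ and $V_\delta=V-\kappa\delta$,
\[
\rho^*\ge\max\Big\{\frac{KH}{n/V_\delta+10KH/\delta^2},\ \frac{KM}{n/V_\delta+10K^2\alpha_K/\delta^2}\Big\}.
\]
\end{lemma}

\begin{proof}
We use $p_{\bar P,\theta}$ with $\|\theta\|_1\le\delta$. Then $|p-\bar P|\le\kappa\delta$, so $p(1-p)\ge V_\delta$. The information in a direction $\dot\theta$ is therefore at most $V_\delta^{-1}\sum_k\dot\theta_k^2/\alpha_k$.

For the first bound, take $y$ scalar and $\theta_k=y/K$ for all $k$. The information is at most $1/(KHV_\delta)$, and $\nabla v_\pi=1$.

For the second, take $y\in[-\delta,\delta]^K$, $\theta=y/K$ and $h_k=\alpha_k$. Then $h^\top\nabla v_\pi=M$, $h^\top\mathcal Ih\le M/(KV_\delta)$ and $\|h\|_2^2\le KM\alpha_K$.

Both priors belong to $\Gamma$, so \eqref{vantrees} gives the claim.
\end{proof}

We can now identify the optimal risk, including its constant, in two ranges of sample sizes.

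\begin{theorem}\label{thm:sharp}
Consider a sequence of problems with $\bar P$ and $\kappa$ fixed and $K\to\infty$. Let $L=\alpha_K/\alpha_1$, which may be unbounded, and write $a\ll b$ for $a/b\to0$. Then
\begin{align*}
\text{(a)}\quad\rho^*&=(1+o(1))\,\frac{VKH}{n}&&\text{if}\quad KH\ll n\ll\frac{K^2\alpha_1}{L\log(2L)},\\
\text{(b)}\quad\rho^*&=(1+o(1))\,\frac{VKM}{n}&&\text{if}\quad K^2\alpha_K\ll n.
\end{align*}
In case (a), the optimum is attained by \eqref{estimator} with $c_k=H/\alpha_k$ and a single test.
\end{theorem}

\begin{proof}
Both lower bounds follow from Lemma~\ref{lem:vantrees}, by passing to the limit with $\delta$ fixed and then letting $\delta\to0$. Note that $KM\ge KH\ge K/\kappa\to\infty$. Centered PI therefore gives the upper bound in (b).

For (a), let $\omega=K^2\alpha_1/(nL\log(2L))$, which tends to infinity. Take $c_k=H/\alpha_k$, the pilot size $m=\lceil n\omega^{-1/2}\rceil=o(n)$, and the single test $(K,2\tau)$ with $\tau=\omega^{-1/8}K\alpha_1/n$. Thus $W_k=1$ if the test fires in slot $k$, and $W_k=c_k$ otherwise. We have $\tau\to0$ and
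\[
\frac{m\tau^2}{\alpha_K}\ge\omega^{1/4}\log(2L),\qquad K\tau=\omega^{7/8}L\log(2L).
\]
The base weights satisfy
\[
\sum_kc_k^2\alpha_k=KH,\qquad\sum_k(1-c_k)^2\alpha_k=K(M-H)\le LKH,\qquad B_0\le\sum_kc_k^2\le\frac{KH}{\alpha_1}.
\]

\emph{Weighting error.} If $|y|>4\tau$, then $J=0$ forces $|\hat\theta^{(K)}-y|>|y|/2$. Chebyshev's inequality and \eqref{tails} then give $y^2\Prob_y(J=0)\le48\kappa\alpha_K/m=o(\tau^2)$. Hence, eventually, $y^2\Prob_y(J=0)\le4\tau|y|$ for all $y$. Also $B_K=0$, and $\E_\prior|\theta_1|\le1/K$ by \eqref{l1}. Lemma~\ref{lem:weighting} bounds the weighting error by
\[
8\tau B_0/K\le8\,\omega^{-1/8}KH/n.
\]

\emph{Sampling error.} The test fires in slot $k$ only if $|\theta_k|>\tau$ or $|\hat\theta_k^{(K)}-\theta_k|>\tau$. Averaged over the prior, this has probability at most
\[
\frac1{K\tau}+2\exp\Big(-\frac{m\tau^2}{28\kappa\alpha_K}\Big)=o(1/L).
\]
Since $|R-\bar P|\le1$ and $W$ is independent of the fresh pair $(X,A)$,
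\[
\E_\prior\E\big[(R-\bar P)^2(G_W-G_c)^2\big]\le\sum_k\alpha_k\,\E_\prior\E\big[(W_k-c_k)^2\big]=o(KH).
\]
By condition (i), $\E_\prior\E[(R-\bar P)^2G_c^2]=V(1+KH)$. The triangle inequality in $L^2$ now bounds the sampling error by $(1+o(1))VKH/n$. All these estimates are uniform over $\Gamma$, so \eqref{decomp} completes the proof.
\end{proof}

It is instructive to compare case (a) with \eqref{known}. After multiplication by $n$, the best guaranteed improvement over PI is
\[
\bar P\,K(M-H)+\bar P^2KH+o(KH),
\]
whereas PI++ gains $\bar P^2K(M-H)$. The gap $M-H$ thus remains the relevant quantity, but its optimal coefficient is $\bar P$ rather than $\bar P^2$. If also $K\alpha_K\ll n$, Lemma~\ref{lem:barrier} shows that every unbiased estimator and every member of \eqref{family} loses a factor of at least $(1-o(1))M/H$. Case (b) shows that the advantage disappears once the sample is large enough to resolve an uplift of size $1/K$ in every slot.

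\section{Arbitrary slot sizes and sample sizes}

The general answer interpolates between the two means. For a positive vector $z$ and $s\ge0$, define the \emph{shifted harmonic mean}
\[
H_s(z)=\Big(\frac1K\sum_k\frac1{z_k+s}\Big)^{-1}-s.
\]
Expanding the square and applying Cauchy--Schwarz shows that
\begin{equation}\label{variational}
KH_s(z)=\min_{\sum_kw_k=K}\ \sum_k\big(w_k^2z_k+s(w_k-1)^2\big),
\end{equation}
with minimizer $w_k\propto1/(z_k+s)$. So $H_s(z)$ is nondecreasing in $s$. It moves continuously from the harmonic mean of $z$ at $s=0$ to the arithmetic mean as $s\to\infty$. For $s>0$, put $u_k=z_k/(z_k+s)$, $u=\sum_ku_k$ and $q=K-u$. Then
\begin{equation}\label{uq}
KH_s(z)=\frac{Ksu}{q}\ge su\ge\frac12\sum_k\min\{z_k,s\}.
\end{equation}

For a \emph{scale} $\tau\in[1/K,1]$, define
\[
s(\tau)=\frac\tau K,\qquad z_k(\tau)=\frac{\tau^2}{\exp(\tau^2/\sigma_k^2)-1}.
\]
These quantities describe a prior with about $1/\tau$ uplifts of size $\tau$ in random slots. The second moment of an uplift is $s(\tau)$, and $z_k(\tau)$ is an effective noise variance for detecting one in slot $k$. We add a scale $\tau=0$ for small, dense uplifts, with $s(0)=1/K^2$ and $z_k(0)=\sigma_k^2$. The optimal risk will be governed by
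\begin{equation}\label{Psi}
\Psi=K\sup_{\tau\in\{0\}\cup[1/K,1]}H_{s(\tau)}\big(z(\tau)\big).
\end{equation}
Since $z_k(\tau)\le\sigma_k^2$, we have $KH/n\le\Psi\le KM/n$. In particular, $1/n\lesssim\Psi$.

We record two consequences of the definition. First, $e^\lambda-1\le2\lambda$ on $[0,1]$, so
\begin{equation}\label{linearpart}
z_k(\tau)\ge\sigma_k^2/2\qquad\text{whenever }\sigma_k\ge\tau.
\end{equation}
Second, for $y\in[1/K,1]$, a slot with $\sigma_k\ge y$ has $\min\{z_k(y),s(y)\}\ge y/(2K)$. By \eqref{uq}, there are at most $4K\Psi/y$ such slots. Using \eqref{uq} at scale $0$ as well, we get for $\tau\in[1/K,1]$
\begin{equation}\label{truncated}
\sum_k\min\{\sigma_k^2,\tau^2\}=\sum_k\min\{\sigma_k^2,K^{-2}\}+\int_{1/K}^\tau2y\,\#\{k:\sigma_k>y\}\,dy\le10K\tau\Psi.
\end{equation}

\subsection{Choice of weights and tests}

The next lemma is deterministic. It supplies one test for each dyadic scale. Part (c) will keep the total cost of false detections of order $\Psi$, with no factor for the number of scales.

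\begin{lemma}\label{lem:design}
There are base weights $c$, a scale $\tau_0\in[1/K,1]$, and an index $j(\tau)$ for each $\tau$ in $\mathcal T=\{2^i\tau_0:i\ge0\}\cap(0,1)$ such that
\begin{enumerate}
\item[(a)] $\sum_kc_k^2\sigma_k^2\lesssim\Psi$ and $\tau_0B_0\lesssim K\Psi$;
\item[(b)] $\sigma_{j(\tau)}^2\le2\tau^2$, $\ \tau B_{j(\tau)}\lesssim K\Psi$ and $N_{j(\tau)}\lesssim K\tau\Psi$, for every $\tau\in\mathcal T$;
\item[(c)] $\sum_{\tau\in\mathcal T}N_{j(\tau)}\exp\big(-4\tau^2/\sigma_{j(\tau)}^2\big)\lesssim\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s_0$ be the largest $s\in[K^{-2},K^{-1}]$ with $KH_s(z(0))\le20\Psi$. Put $\tau_0=Ks_0$, and let $c$ be the minimizer in \eqref{variational} for $z(0)$ and $s_0$. Then (a) holds. If $\tau_0=1$, the set $\mathcal T$ is empty and we are done. Otherwise $KH_{s_0}(z(0))=20\Psi$, and so
\begin{equation}\label{budget}
\sum_k\frac1{\sigma_k^2+s_0}\le\frac{K^2}{20\Psi}.
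\end{equation}
For $\tau\in\mathcal T$, abbreviate $s=\tau/K\ge s_0$, $z_k=z_k(\tau)$ and $\lambda_k=\tau^2/\sigma_k^2$.

\emph{Scales $\tau\le4\Psi$.} By \eqref{Psi},
\[
\sum_k\frac1{z_k+s}\ge\frac{K^2}{\Psi+\tau}\ge\frac{K^2}{5\Psi}.
\]
By \eqref{linearpart} and \eqref{budget}, the slots with $\lambda_k\le1$ contribute at most $K^2/(10\Psi)$ to this sum. The slots with $k\le K\tau/(20\Psi)$ contribute at most $1/s$ each, hence at most $K^2/(20\Psi)$ in total. Let $S$ be the set of all other slots, and put $F=K^2\tau^2/(40\Psi)$. Since $1/(z_k+s)\le e^{\lambda_k}/\tau^2$, we obtain $\sum_{k\in S}e^{\lambda_k}\ge2F$.

Some $k\in S$ satisfies $ke^{2\lambda_k}\ge F$. Otherwise every $k\in S$ would have $k<F$ and $e^{\lambda_k}<\sqrt{F/k}$, and the sum would be less than $\sum_{k<F}\sqrt{F/k}\le2F$. Let $j=j(\tau)$ be the largest power of two not exceeding such a $k$. Then
\[
\lambda_j>1,\qquad j\ge\frac{K\tau}{40\Psi},\qquad e^{-2\lambda_j}\le\frac{80\Psi j}{K^2\tau^2}.
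\]
The entries of $w(j)$ are at most $K/j$ and sum to $K$. Hence $B_j\le K^2/j$ and $N_j\le K^2\tau^2/j$. This gives (b), and also
\begin{equation}\label{smallcost}
N_je^{-4\lambda_j}\le6400\,\frac{\Psi^2}{K^2}\cdot\frac j{\tau^2}.
\end{equation}
To sum \eqref{smallcost}, note that $\tau^2\ge\max\{\sigma_j^2,s_0\}$. For a fixed $j$, the geometric sum of $\tau^{-2}$ over the scales with $j(\tau)=j$ is therefore at most $\frac83/(\sigma_j^2+s_0)$. Moreover,
\[
\frac j{\sigma_j^2+s_0}\le2\sum_{j/2<k\le j}\frac1{\sigma_k^2+s_0},
\]
and these ranges of $k$ are disjoint for distinct powers of two. By \eqref{budget}, the scales $\tau\le4\Psi$ contribute $O(\Psi)$ to (c).

\emph{Scales $\tau>4\Psi$.} Let $j=j(\tau)$ be the number of slots with $z_k<s$. These are the first $j$ slots. By \eqref{uq}, $K-j\le2K\Psi/\tau<K/2$. The inequality $z_j<s$ says that $e^{\lambda_j}>1+K\tau\ge2$, so $\sigma_j^2\le2\tau^2$.

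Since $j>K/2$, we have $\bar c_j\le2$, and $|c_k-1|\le1$ for $k>j$. Also $j(\bar c_j-1)=\sum_{k>j}(1-c_k)$. Using these facts and \eqref{truncated},
\[
B_j\le\frac{(K-j)^2}j+(K-j)\le\frac{4K\Psi}\tau,\qquad
N_j\le8\sum_k\min\{\sigma_k^2,\tau^2\}\le80K\tau\Psi.
\]
This gives (b). Finally, $N_je^{-4\lambda_j}\le80\Psi/(K\tau)^3$, which sums to $O(\Psi)$ because $K\tau_0\ge1$.
\end{proof}

\subsection{Hard priors}

For the lower bound, we hide an extra uplift vector $\xi$ in the noisy slots. Doing only this would violate exchangeability. We therefore mask $\xi$ with a random background $\beta$, so that both $\beta$ and $\beta+\xi$ look exchangeable. The argument combines the second moment method \citep{ingster2003} with a change of measure as in \citet{brown1996}.

Call a random vector \emph{nearly exchangeable} if its law has a density $\ell$ with respect to some exchangeable law $\Pi$, with $\int\ell^2\,d\Pi\le e$.

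\begin{lemma}\label{lem:hide}
Let $\beta$ and $\xi$ be independent random vectors in $\mathbb R^K$, and let $\xi'$ be an independent copy of $\xi$. Suppose that
\begin{enumerate}
\item[(a)] $\beta$ and $\beta+\xi$ are nearly exchangeable, and $\E\|\beta\|_1\le2$;
\item[(b)] the $\xi_k$ are independent, lie in $[0,1]$, and $\Delta=\sum_k\E[\xi_k]\le1$;
\item[(c)] $\E\exp\big(\sum_k\xi_k\xi'_k/\sigma_k^2\big)\le e$.
\end{enumerate}
Then $\rho^*\ge\min\{\bar P,1-\bar P\}\,\Delta^2/(240\kappa)^2$.
\end{lemma}

\begin{proof}
Replacing $R$ by $1-R$ if necessary, assume that $\bar P\le1/2$. Fix an estimator $t$ and put $\varepsilon=1/(16\kappa)$. For $\|y\|_1\le8$, let $\mathcal E(y)$ be the mean squared error of $t$ in the model $p_{1/2,\varepsilon y}$, whose value is $v(y)=\frac12+\varepsilon\sum_ky_k$. Set $\mathcal E(y)=0$ for all other $y$.

Given an exchangeable law $\Pi$, draw $y\sim\Pi$ and replace it by $0$ if $\|y\|_1>8$. Then choose among the models $p_{1/2,\varepsilon y}$, $p_{1/2,-\varepsilon y}$ and $p\equiv0$ with probabilities $\bar P$, $\bar P$ and $1-2\bar P$. This prior belongs to $\Gamma$, so $\int\mathcal E\,d\Pi\le\bar\rho(t)/\bar P$. By Cauchy--Schwarz, every nearly exchangeable $\zeta$ satisfies
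\begin{equation}\label{nearly}
\E\sqrt{\mathcal E(\zeta)}\le\sqrt{e\,\bar\rho(t)/\bar P}.
\end{equation}

Let $\Omega$ be the event that $\|\beta\|_1\le4$ and $\|\xi\|_1\le4$. By independence and Markov's inequality,
\begin{equation}\label{mass}
\E\Big[\ind_\Omega\sum_k\xi_k\Big]\ge\Prob(\|\beta\|_1\le4)\sum_k\E[\xi_k]\,\Prob\Big(\sum_{l\ne k}\xi_l\le3\Big)\ge\frac\Delta3.
\end{equation}

On $\Omega$, generate each reward by tossing a fair coin, and using the rate $p_{1/2,2\varepsilon\beta}$ on heads and $p_{1/2,2\varepsilon\xi}$ on tails. Let $\mathbb Q_{\beta,\xi}$ be the joint law of the data and the coins. The data alone follow the model $p_{1/2,\varepsilon(\beta+\xi)}$. The likelihood ratio of $\mathbb Q_{\beta,\xi}$ to $\mathbb Q_{\beta,0}$ is
\[
\mathcal L_\xi=\prod_{i=1}^n\Big(1+4\varepsilon\,\ind\{\text{coin $i$ is tails}\}\,(2r_i-1)\sum_k\xi_k\frac{Y_{ik}-1}{\alpha_k}\Big).
\]
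Under $\mathbb Q_{\beta,0}$, the reward on tails is a fair coin independent of the slate and the context. Therefore
\[
\int\mathcal L_\xi\mathcal L_{\xi'}\,d\mathbb Q_{\beta,0}
=\Big(1+8\varepsilon^2\sum_k\frac{\xi_k\xi'_k}{\alpha_k}\Big)^n\le\exp\Big(\sum_k\frac{\xi_k\xi'_k}{\sigma_k^2}\Big).
\]
By (c), the average of $\ind\{\|\xi\|_1\le4\}\mathcal L_\xi$ over $\xi$ has second moment at most $e$ under $\mathbb Q_{\beta,0}$.

With the data drawn from $\mathbb Q_{\beta,\xi}$, Cauchy--Schwarz now gives
\[
\E\big[\ind_\Omega|t-v(\beta)|\big]\le\sqrt e\ \E\sqrt{\mathcal E(\beta)},\qquad
\E\big[\ind_\Omega|t-v(\beta+\xi)|\big]\le\E\sqrt{\mathcal E(\beta+\xi)}.
\]
The two values differ by $\varepsilon\sum_k\xi_k$. Adding the two bounds and using \eqref{nearly} and \eqref{mass} yields
\[
\varepsilon\Delta/3\le(e+\sqrt e)\sqrt{\bar\rho(t)/\bar P}\le5\sqrt{\bar\rho(t)/\bar P}.\qedhere
\]
\end{proof}

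\subsection{The optimal risk}

Lemmas~\ref{lem:weighting}, \ref{lem:design} and \ref{lem:hide} combine to give the general result.

\begin{theorem}\label{thm:general}
For all $K\ge2$, $n\ge1$ and $\bar P\in(0,1)$, and for every factorized logging policy and every target policy satisfying \eqref{overlap},
\[
\rho^*\asymp\bar P(1-\bar P)\,\min\{1,\Psi\},
\]
with $\Psi$ defined in \eqref{Psi}. For uniform logging and a deterministic target, the constants are universal. The upper bound is attained by an estimator of the form \eqref{estimator}, or by the constant $\bar P$.
\end{theorem}

\begin{proof}
As before, we may assume that $\bar P\le1/2$, so that $V\asymp\bar P$.

\medskip\noindent\emph{Lower bound.} Fix a scale $\tau$, write $s=s(\tau)$ and $z=z(\tau)$, and let $u_k,u,q$ be as in \eqref{uq}. For $0\le\delta\le\sqrt s$, define independent scalar variables $\beta^0$ and $\xi^\delta$ as follows.
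\begin{itemize}
\item If $\tau=0$, let $\beta^0\sim\mathcal N(0,s)$ and $\xi^\delta=\delta$.
\item If $\tau\ge1/K$, let $\beta^0/\tau$ be Poisson with mean $1/(K\tau)$, and let $\xi^\delta/\tau$ be Bernoulli with mean $\delta/\tau$. This is possible because $\sqrt s\le\tau$.
\end{itemize}
Let $\nu_\delta$ be the law of $\beta^0+\xi^\delta$. In both cases $\E|\beta^0|\le1/K$, $\xi^\delta\in[0,1]$ and $\E[\xi^\delta]=\delta$. With $\tilde\xi^\delta$ an independent copy of $\xi^\delta$, we also have
\begin{equation}\label{onedim}
\int\Big(\frac{d\nu_\delta}{d\nu_0}\Big)^2d\nu_0\le e^{\delta^2/s},\qquad
\E\exp\big(\xi^\delta\tilde\xi^\delta/\sigma_k^2\big)\le e^{\delta^2/z_k}.
\end{equation}
For $\tau=0$ these are equalities. For $\tau\ge1/K$, the density at the point $i\tau$ is $1-\delta/\tau+\delta Ki$, and the two left-hand sides equal $1+\delta^2/s$ and $1+\delta^2/z_k$. In the two constructions below, all coordinates of $\beta$ and $\xi$ are independent.

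Suppose first that $q\ge K/4$. Take $\beta_k\sim\nu_0$, and let $\xi_k$ be distributed as $\xi^{\delta_k}$, where $\delta_k=u_k\sqrt{s/u}$. We have $\delta_k\le\sqrt s$ because $u_k\le\min\{1,u\}$. Furthermore,
\[
\sum_k\delta_k^2\Big(\frac1s+\frac1{z_k}\Big)=\sum_k\frac{\delta_k^2}{su_k}=1,\qquad\Delta=\sqrt{su}\le\sqrt{sK}\le1.
\]
By \eqref{onedim}, the hypotheses of Lemma~\ref{lem:hide} hold, with $\Pi=\nu_0^{\otimes K}$ for both $\beta$ and $\beta+\xi$. By \eqref{uq}, $\Delta^2\ge KH_s(z)/4$.

Suppose instead that $q<K/4$. Let $S=\{k:z_k\ge s\}$. Then $K-|S|\le2q<K/2$ and $\sum_{k\in S}1/z_k\le2q/s$. Put $\delta=\min\{1/K,\sqrt{s/(2q)}\}\le\sqrt s$. For $k\in S$, take $\beta_k\sim\nu_0$ and $\xi_k$ distributed as $\xi^\delta$. For $k\notin S$, take $\beta_k\sim\nu_\delta$ and $\xi_k=0$.

Now $\beta+\xi$ has i.i.d.\ coordinates with law $\nu_\delta$. By \eqref{onedim}, $\beta$ is nearly exchangeable with $\Pi=\nu_0^{\otimes K}$, and hypothesis (c) holds. Also $\E\|\beta\|_1\le2$ and $\Delta=|S|\delta\le1$. So Lemma~\ref{lem:hide} applies, with
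\[
\Delta^2\ge\frac14\min\Big\{1,\frac{K^2s}{2q}\Big\}\ge\frac18\min\{1,KH_s(z)\}.
\]
Taking the supremum over $\tau$ proves the lower bound.

\medskip\noindent\emph{Upper bound.} The constant estimator $\bar P$ has risk at most $V$. Since $1/n\lesssim\Psi$, this settles the cases $\Psi\ge1$ and $n=1$. Otherwise take $m=\lfloor n/2\rfloor\ge n/3$ and the base weights of Lemma~\ref{lem:design}. Use the tests $(j(\tau),2\Lambda\tau)$ for $\tau\in\mathcal T$, where $\Lambda=96\kappa$.

By \eqref{tails}, $\tau\le1$ and $\sigma_{j(\tau)}^2\le2\tau^2$,
\begin{align}
\Prob_y(\text{test $\tau$ fires})&\le2\exp\big(-4\tau^2/\sigma_{j(\tau)}^2\big)&&\text{if }|y|\le\Lambda\tau,\label{false}\\
\Prob_y(\text{test $\tau$ does not fire})&\lesssim\tau^2/y^2&&\text{if }|y|>4\Lambda\tau.\label{miss}
\end{align}
Fix $\prior\in\Gamma$. By \eqref{l1} and conditions (i) and (ii),
\begin{equation}\label{firstmoment}
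K\,\E_\prior|\theta_1|\le\E_\prior[v_\mu+v_\pi]=2\bar P.
\end{equation}

\emph{Weighting error.} We claim that $|y|\,\E_y[B_J]\lesssim K\Psi$ for all $y\in[-1,1]$. If $|y|\le4\Lambda\tau_0$, this follows from $B_J\le B_0$ and Lemma~\ref{lem:design}(a). Otherwise, put $\tau_i=2^i\tau_0$, and let $l$ be the largest integer with $4\Lambda\tau_l<|y|$. Then $\tau_0,\dots,\tau_l\in\mathcal T$ and $\tau_l\asymp|y|$.

Let $i^*$ be the largest $i\in\{1,\dots,l\}$ for which test $\tau_i$ fires, or $0$ if there is none. Monotonicity of $B_j$ and Lemma~\ref{lem:design}(a),(b) give $B_J\lesssim K\Psi/\tau_{i^*}$. If $i^*<l$, then test $\tau_{i^*+1}$ did not fire. So \eqref{miss} yields
\[
\E_y[B_J]\lesssim K\Psi\Big(\frac1{\tau_l}+\sum_{i=1}^l\frac1{\tau_{i-1}}\cdot\frac{\tau_i^2}{y^2}\Big)\lesssim\frac{K\Psi}{|y|},
\]
as claimed. By Lemma~\ref{lem:weighting} and \eqref{firstmoment}, the weighting error is $\lesssim\bar P\Psi$.

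\emph{Sampling error.} Fix $p$ and a vector $w$, and put $T=\sum_kw_k^2\alpha_k$. Given $X$, the variable $G_w-w_k(Y_k-1)$ is independent of $A^k$ and has second moment at most $1+\kappa T$. Also $(Y_k-1)^2\le\kappa\alpha_k(Y_k+1)$. Since $\phi_k\ge0$,
\[
\E[\phi_kG_w^2]\le2(1+\kappa T)\,\E[\phi_k]+2\kappa T\big(\E_\pi[\phi_k]+\E[\phi_k]\big).
\]
Sum over $k$, and use $\E[(R-\bar P)^2\mid A,X]\le p+\bar P$. This gives
\begin{equation}\label{second}
\frac{\E[(R-\bar P)^2G_w^2]}{n-m}\lesssim(\bar P+v_\mu+v_\pi)\Big(\frac1n+\sum_kw_k^2\sigma_k^2\Big).
\end{equation}

The weight $W_k$ equals either $c_k$, or $\bar c_{j(\tau)}$ for a test $\tau$ that fires in slot $k$. By \eqref{false} and Lemma~\ref{lem:design}(a),(c),
\[
\sum_k\E[W_k^2]\,\sigma_k^2\lesssim\Psi+\Xi(\theta),\qquad\text{where}\quad
\Xi(\theta)=\sum_{\tau\in\mathcal T}\ \sum_{k\le j(\tau)}\bar c_{j(\tau)}^{\,2}\,\sigma_k^2\,\ind\{|\theta_k|>\tau\}.
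\]
By exchangeability, Lemma~\ref{lem:design}(b) and \eqref{firstmoment},
\[
\E_\prior[\Xi(\theta)]=\E_\prior\Big[\sum_{\tau\in\mathcal T,\ \tau<|\theta_1|}N_{j(\tau)}\Big]\lesssim K\Psi\,\E_\prior|\theta_1|\lesssim\bar P\Psi.
\]
The factor $\bar P+v_\mu+v_\pi$ in \eqref{second} has prior mean $3\bar P$ and never exceeds $3$. The sampling error is therefore $\lesssim\bar P(1/n+\Psi)+\E_\prior[\Xi(\theta)]\lesssim\bar P\Psi$. By \eqref{decomp}, $\bar\rho(t)\lesssim\bar P\Psi$.
\end{proof}

\section{Examples}

We now evaluate the bounds in a few settings. In this section, logging is uniform and the target is deterministic, so $\alpha_k=d_k-1$ and $\kappa=2$. The prior mean $\bar P$ is fixed.

\subsection{Specification of the prior}\label{sec:priorspec}

Suppose that we drop exchangeability and keep only condition (i). Apply \eqref{vantrees} with scalar $y$ and $\theta_k=y\alpha_k/(KM)$, a prior that puts the uplift where it is hardest to see. As in Lemma~\ref{lem:vantrees}, every estimator has risk at least
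\[
\frac{KM}{n/V_\delta+10KM/\delta^2}.
\]
For $K\to\infty$ and $KM\ll n$, centered PI is then asymptotically optimal. By \eqref{known}, all that can be gained over PI++ is $(\bar P^2KH+o(KM))/n$. So the prior mean alone cannot deliver the gain in Theorem~\ref{thm:sharp}(a).

\subsection{Number of actions per slot}

If all slots have the same size, then $\Psi=KM/n$, and exchangeability improves the risk by at most a constant factor.

Suppose instead that half of the slots have $2$ actions and half have $d+1$. Then $H<2$ and $M=(d+1)/2$. In \eqref{uq} we have $u\asymp Ku_K$ and $q\asymp K(1-u_1)$, so $H_s(z)\asymp z_1+\min\{z_K,s\}$. Hence
\[
\Psi\asymp\frac Kn+\sup_\tau\min\{Kz_K(\tau),\,Ks(\tau)\}.
\]
If $K\sigma_K\le1$, the supremum is attained at $\tau=0$. Otherwise, on $[1/K,1]$ the first entry of the minimum decreases and the second equals $\tau$. The first is at least a constant multiple of the second at $\tau=\min\{1,\sigma_K\sqrt{\log(eK\sigma_K)}\}$, and it is $O(\sigma_K)$ once $\tau^2\ge2\sigma_K^2\log(eK\sigma_K)$. Theorem~\ref{thm:general} therefore gives
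\[
\frac{\rho^*}V\asymp
\begin{cases}
\displaystyle\min\Big\{1,\ \frac Kn+\sqrt{\frac dn\log\frac{eK^2d}n}\,\Big\},&n\le K^2d,\\[3mm]
\displaystyle\frac{Kd}n,&n\ge K^2d.
\end{cases}
\]
As $K\to\infty$, the optimal risk tends to zero if and only if $K+d\log K\ll n$. By Lemma~\ref{lem:barrier}, unbiased estimators and members of \eqref{family} need $Kd\ll n$. For $d=K$, the two thresholds are $K\log K$ and $K^2$.

\subsection{Number of slots}

The better of centered PI and the constant estimator has guaranteed risk of order $V\min\{1,KM/n\}$. On the other hand, $\Psi\ge KH/n$, and \eqref{truncated} with $\tau=1$ gives $\Psi\ge\min\{1,KM/n\}/(10K)$. So no estimator improves on this benchmark by more than a factor of order
\[
\min\{M/H,\ K\}.
\]
Theorem~\ref{thm:sharp}(a) attains the first term. To attain the second, take $K-1$ binary slots, one slot with $K^2+1$ actions, and $n=K^2$. Then $KM/n\ge1$. At every scale $q\ge K/4$ and $su\le\sum_k\min\{z_k,s\}\le2/K$, so $\Psi\le8/K$.

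Large gains thus require many slots as well as unequal ones. For a bounded number of slots, as in the simulations of \citet{vlassis2021a}, only a constant factor is available in the guaranteed risk.

\section{Conclusions}

We determined the best Bayes risk that can be guaranteed in slate OPE when the prior mean is known and the slot uplifts are exchangeable. Up to constants, it is given by a shifted harmonic mean of effective slot-level variances, taken at the worst scale. Over a wide range of sample sizes it equals $\bar P(1-\bar P)KH/n$ to first order, while PI, PI++ and all unbiased refinements remain at the arithmetic mean $M$.

The constants in Theorem~\ref{thm:general} were not optimized, and we have not evaluated the estimator empirically. Two extensions remain open. One is to remove condition \eqref{overlap}, which would allow heavy-tailed slot weights. The other is to quantify the loss when slot size carries some information about uplift, so that exchangeability holds only approximately.

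\end{document}
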